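# Nonlinear privacy amplification and the limits of duality for symmetric classical-quantum sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear randomness extractors are exactly dual to linear codes. Privacy amplification and communication over the dual channel therefore have the same error exponent as long as both are done linearly. Here we ask whether the exponents stay equal when linearity is dropped. For symmetric sources we show that a nonlinear extractor yields a compression scheme whose syndrome is a quantum state, and we prove an analogue of Berlekamp's zero-rate bound that holds for all extractors. On the alphabets $\mathbb Z_2$, $\mathbb Z_3$ and $\mathbb Z_2^2$ the bound gives the exact zero-rate exponent, which equals that of the dual channel. It is also exact for an unbiased bit with arbitrary finite-dimensional side information. On larger alphabets the duality can fail. For symmetric sources on an alphabet of prime size $q$, nonlinearity adds at most $2\log q$ to the zero-rate exponent of extractors, but for every prime $q\ge5$ it can add an unbounded amount to that of codes. Finally, we give sources for which one exponent is infinite and the other finite on an interval of rates ending at capacity. Both directions occur.

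## 1 Introduction

The reliability function of a classical channel is known in general in two places. Above the critical rate, the random coding and sphere-packing bounds meet. As the rate tends to zero, the expurgated bound meets a converse due to Berlekamp [1]. Both facts extend to classical-quantum (CQ) channels, the first by [3–6] and the second by [2, 3].

For privacy amplification only the first has a counterpart. Hayashi's lower bound on the security exponent [7] meets the upper bound of Li, Yao and Hayashi [8] above a critical rate, and examples in [8] show that neither is tight in general below it. Watanabe improved the lower bound by expurgation for a bit observed through an erasure or binary symmetric channel [9]. Recent work has sharpened the analysis of universal hashing [10, 11]. To our knowledge, the optimal zero-rate exponent over all extractors has not been determined even for a bit observed through a binary symmetric channel.

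Renes [4] observed that the duality of linear extractors and linear codes [12] identifies their exponents at every rate. He concluded that low-rate privacy amplification inherits the combinatorial character of low-rate coding. The two reliability functions, however, are defined by optimizing over all extractors and all codes. Are they still equal? We study this question for symmetric sources, where an extractor has no asymmetry to exploit.

The answer depends on the alphabet. We first show that an arbitrary extractor yields a compression scheme for the dual source in which a quantum state replaces the syndrome. We then prove one linear programming bound that covers extractors, codes and these compression schemes. At rate zero it is tight on $\mathbb Z_2$, $\mathbb Z_3$ and $\mathbb Z_2^2$, so there the duality survives. For an unbiased bit $X$ with any finite-dimensional side information $C$, symmetric or not, the optimal zero-rate exponent of the squared purified distance is

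$$E_{\rm pa}(0^+)=-\tfrac12\log\big(2^{\,1-\widetilde H_2^\downarrow(X|C)}-1\big).\tag{1}$$

On a prime alphabet of size $q$, nonlinear extractors gain at most $2\log q$ over linear ones at rate zero, and a gain of this order occurs. Nonlinear codes can gain arbitrarily much once $q\ge5$. Thus zero-rate duality holds for all symmetric sources on a prime alphabet exactly when $q\le3$. Two examples on $\mathbb Z_2^k$ then show that the duality can fail in either direction at rates all the way up to capacity.

Treating codes and designs through one positive-definite distribution is Delsarte's idea [13]. For perfectly resilient functions, a Plotkin bound is due to Friedman [14], and nonlinear functions are known to beat linear ones at particular lengths [15]. The main new step here replaces Berlekamp's selection of subcodes, which is unavailable for extractors, by a Perron–Frobenius argument on types. The first example of Section 4 uses the orthogonality graph, already known to separate quantum from classical zero-error communication [16, 17].

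## 2 Mathematical setup

### 2.1 Sources and exponents

Let $A=\mathbb Z_p^r$ with $p$ prime, and put $q=|A|$ and $\omega=e^{2\pi i/p}$. Logarithms are base two. A source consists of a uniform $X\in A$ and states $\rho_x$ of a finite-dimensional system $C$ held by Eve. It is *symmetric* if $\rho_x=V(x)\rho_0V(x)^*$ for a unitary representation $V$ of $A$.

Define the Fourier components $\hat\rho_a=\mathbb E[\omega^{-a\cdot X}\rho_X]$. Eve's marginal is $\sigma=\hat\rho_0=\sum_i\mu_i|i\rangle\langle i|$, and we restrict $C$ to its support. Set

$$\lambda_a=\sum_{i,j}\frac{|\langle i|\hat\rho_a|j\rangle|^2}{\sqrt{\mu_i\mu_j}},\qquad d(a)=-\log\lambda_a,\qquad N(a)=\sum_{i,j}\frac{|\langle i|\hat\rho_a|j\rangle|^2}{\max(\mu_i,\mu_j)}.\tag{2}$$

The same definitions apply to $n$ copies and words $a\in A^n$, for which $d(a)=\sum_l d(a_l)$.

An extractor is any function $f:A^n\to\{1,\dots,M\}$. With $K=f(X^n)$, its error is

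$$\varepsilon(f)=1-F(\rho_{KC^n},\pi_K\otimes\sigma^{\otimes n})^2,$$

where $F(\rho,\tau)=\|\rho^{1/2}\tau^{1/2}\|_1$ and $\pi_K$ is maximally mixed. A public seed independent of the source cannot help, since it only averages the fidelity.

Let $E_{\rm pa}(R)$ be the limit superior of $-\frac1n\log\min\varepsilon(f)$, where the minimum is over extractors with $M\ge2^{nR}$. Define $E_{\rm lin}(R)$ in the same way using $\mathbb Z_p$-linear extractors. The argument $0^+$ denotes the limit $R\downarrow0$.

Suppose $f(x)=Gx$, where $G$ has full rank and row space $\mathcal C$. Parseval's identity in the key variable shows that the sandwiched Rényi divergence between the real and ideal states satisfies $2^{\widetilde D_2}=\sum_{c\in\mathcal C}\lambda_c$. Monotonicity in the order [18] gives $F^2\ge2^{-\widetilde D_2}$, and hence

$$\varepsilon(f)\le\sum_{c\in\mathcal C\setminus0}2^{-d(c)}.\tag{3}$$

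Let $\bar d_U$ be the average of $d$ over a subspace $U\subseteq A$, and draw the rows of $G$ uniformly from $U^n$. Every nonzero combination of rows is uniform on $U^n$. Given $\delta>0$, Hoeffding's inequality and a union bound show that at small enough rate all these combinations have $d(c)\ge n(\bar d_U-\delta)$ with high probability. Therefore

$$E_{\rm pa}(0^+)\ge E_{\rm lin}(0^+)\ge\max_U\bar d_U.\tag{4}$$

This is the usual expurgated bound, and its derivation did not use uniformity of $X$. If some $d(a)$ is infinite, the same construction gives $\varepsilon(f)=0$ at a positive rate.

### 2.2 Duality

Take a symmetric source. Write $V(x)=\sum_a\omega^{a\cdot x}\Pi_a$ with orthogonal projectors $\Pi_a$, and purify $\rho_0$ to $\psi_{CB}$. In a suitable basis, the dual channel of [4, 12] is

$$z\mapsto\varphi_z=\sum_a|z+a\rangle\langle z+a|\otimes\beta_a,\qquad\beta_a=\operatorname{Tr}_C\big[\Pi_a|\psi\rangle\langle\psi|\big].\tag{5}$$

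Bob receives $z$ plus noise, together with quantum information about the noise. Every family of positive operators $\beta_a$ of total trace one arises from some source, as one sees by purifying each $\beta_a$ in its own block of $C$. Let $E_{\rm ch}(R)$ be the exponent of the optimal average decoding error over codes with $M\ge2^{nR}$ messages.

Schmidt decompositions of the vectors $\Pi_a\psi$ give $\psi=\sum_i\sqrt{\mu_i}\,|i\rangle|g_i\rangle$, with $|i\rangle$ in the range of some $\Pi_{c_i}$. Then $\varphi_z$ has eigenvalues $\mu_i$ and eigenvectors $g_{z,i}=|z+c_i\rangle|g_i\rangle$. Moreover, $|\langle i|\hat\rho_a|j\rangle|^2=\mu_i\mu_j|\langle g_{z,i}|g_{z+a,j}\rangle|^2$. It follows that

$$\lambda_a=\operatorname{Tr}\big[\varphi_z^{1/2}\varphi_{z+a}^{1/2}\big],\qquad N(a)=\sum_{i,j}\min(\mu_i,\mu_j)\,|\langle g_{z,i}|g_{z+a,j}\rangle|^2.\tag{6}$$

So $d$ is the Bhattacharyya distance of the dual channel. When that channel is classical and $d$ is finite, Berlekamp's theorem [1] states that

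$$E_{\rm ch}(0^+)=\max_P\sum_{z,z'}P(z)P(z')\,d(z-z'),\tag{7}$$

where $P$ ranges over probability distributions on $A$.

To dualize a nonlinear extractor, we allow compression into a quantum message. Alice holds a uniform $z\in A^n$ and sends a state $\tau_z$, and Bob guesses $z$ from $\tau_z\otimes\varphi_z$. Call the scheme *balanced with saving $M$* if $\sum_z\tau_z=M\mathbb 1$, so that the message has dimension $q^n/M$. Let $E_{\rm qs}(R)$ be the optimal error exponent of balanced schemes with $M\ge2^{nR}$.

Any nonempty set $D\subseteq A^n$ defines a balanced scheme of dimension $|D|$, with the *quantum syndromes*

$$u_z=|D|^{-1/2}\sum_{x\in D}\omega^{-z\cdot x}|x\rangle.$$

If $\rho_D$ is the average of $\rho_x$ over $x\in D$, then the error of this scheme is

$$P_{\rm err}(D)=1-\max_{\sigma'\ \text{invariant under }V^{\otimes n}}F(\rho_D,\sigma')^2.\tag{8}$$

To prove this, let Bob read $y=z+a$ and apply the phases $\omega^{y\cdot x}$ to the message, which turns $u_z$ into $u_{-a}$. The value $y$ is then independent of everything else. His remaining task is to guess the outcome of the measurement $\{\Pi_a\}$ on

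$$\Psi=\sum_a u_{-a}\otimes\Pi_a\psi^{\otimes n}=|D|^{-1/2}\sum_{x\in D}|x\rangle\otimes V(x)\psi^{\otimes n}.$$

The marginal of $\Psi$ on $C^n$ is $\rho_D$. A unit vector has an invariant marginal exactly when it lies in the range of $\sum_a\Pi_a\otimes\Lambda_a$ for some projective measurement $\{\Lambda_a\}$ on Bob's suitably enlarged system. The largest squared overlap of such a vector with $\Psi$ is the success probability of $\{\Lambda_a\}$. Uhlmann's theorem now gives (8). This last step is Coles's relation between guessing probability and decoherence [19].

Apply (8) to the bins $D_\kappa=f^{-1}(\kappa)$ of an extractor. Put $F_\kappa=F(\rho_{D_\kappa},\sigma^{\otimes n})$, or $F_\kappa=0$ for an empty bin. Cauchy–Schwarz gives $1-\varepsilon(f)\le\frac1M\sum_\kappa F_\kappa^2$, and at least half of the bins have size at most $2q^n/M$. Hence, if $\varepsilon(f)<\frac12$, some nonempty bin satisfies

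$$|D_\kappa|\le2q^n/M,\qquad P_{\rm err}(D_\kappa)\le2\varepsilon(f).\tag{9}$$

If all bins are translates of one set $D$, then (8) and the triangle inequality for the purified distance give $P_{\rm err}(D)\le\varepsilon(f)\le4P_{\rm err}(D)$.

For a linear extractor, $D=\mathcal C^\perp$. The $u_z$ are then orthogonal labels of the cosets of $\mathcal C$, that is, classical syndromes. This recovers the fact that $E_{\rm lin}$ is also the exponent of linear codes. For a nonlinear extractor the $u_z$ can overlap, and no classical code need result.

## 3 Error exponents at zero rate

In this section the source is either symmetric or an arbitrary unbiased bit, and all $d(a)$ are finite. Statements about $E_{\rm ch}$ and $E_{\rm qs}$ concern symmetric sources only.

Call a probability distribution $\nu$ on $A$ or $A^n$ *positive definite* if $\hat\nu(t)=\sum_a\nu(a)\omega^{a\cdot t}\ge0$ for all $t$. We will prove that, for every $R>0$,

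$$E_{\rm pa}(R),\ E_{\rm ch}(R),\ E_{\rm qs}(R)\ \le\ \theta:=\max_{\nu\text{ positive definite on }A}\ \sum_a\nu(a)d(a).\tag{10}$$

### 3.1 Lower bounds on the error

For each of the three tasks we find a positive-definite distribution $b$ on $A^n$ such that

$$\text{error}\ \ge\ \frac18\sum_{a\ne0}b(a)N(a).\tag{11}$$

In each case $b(0)\to0$ whenever $M\to\infty$ and the error tends to zero.

*Extractors.* Put

$$S_\kappa(a)=\sum_{x\in D_\kappa}\omega^{a\cdot x},\qquad b(a)=q^{-2n}\sum_\kappa|S_\kappa(a)|^2.\tag{12}$$

Then $\hat b(t)=\Pr[f(X^n)=f(X^n+t)]$, so $b$ is a positive-definite distribution. Also, $b(0)\le\max_\kappa\Pr[K=\kappa]\le1/M+\sqrt{\varepsilon(f)}$.

In the eigenbasis of $\sigma^{\otimes n}$, use the Bures inner product [20]

$$\langle Y,Y'\rangle=\sum_{i,j}\frac{2\,\overline{Y_{ij}}\,Y'_{ij}}{\mu_i+\mu_j}.$$

The operators $\hat\rho_a$ for $a\in A^n$ are mutually orthogonal. For a symmetric source, they belong to different characters of the action of $V^{\otimes n}$ by conjugation, and this action preserves the inner product. For a bit, consider a position at which two words differ. One factor there is $\sigma$, so summing over the indices of that position produces $\operatorname{Tr}\hat\rho_1=0$.

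Let $\Delta_\kappa=q^{-n}\sum_aS_\kappa(a)\hat\rho_a-\sigma^{\otimes n}/M$ be the difference between the real and ideal states at key value $\kappa$. By orthogonality,

$$T:=\sum_\kappa\langle\Delta_\kappa,\Delta_\kappa\rangle\ge\sum_{a\ne0}b(a)N(a).$$

The observable $O_\kappa$ with entries $2(\Delta_\kappa)_{ij}/(\mu_i+\mu_j)$ satisfies

$$\operatorname{Tr}[O_\kappa\Delta_\kappa]=\operatorname{Tr}[\sigma^{\otimes n}O_\kappa^2]=\langle\Delta_\kappa,\Delta_\kappa\rangle.$$

Measure $K$ and then $O_K$, obtaining distributions $P$ and $P'$ from the real and ideal states. Cauchy–Schwarz gives $\sum(P-P')^2/P'\ge MT$. We also have $P\le MP'$, because $\rho_{KC^n}\le\mathbb 1_K\otimes\sigma^{\otimes n}$. Therefore

$$\varepsilon(f)\ge\tfrac12\sum\big(\sqrt P-\sqrt{P'}\big)^2\ge\sum\frac{(P-P')^2}{8MP'}\ge\frac T8,$$

which is (11).

*Codes.* Let $b$ be the law of $c-c'$, where $c$ and $c'$ encode two independent uniform messages. Its Fourier transform is a squared modulus, and $b(0)\le P_{\rm err}+1/M$. By (6), the Nussbaum–Szkoła bound [21] says that the two errors of any test between $\varphi_c$ and $\varphi_{c'}$ sum to at least $N(c-c')/2$. Averaging over pairs gives (11).

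*Balanced quantum compression.* Put

$$b(a)=\frac1{Mq^n}\sum_z\operatorname{Tr}[\tau_z\tau_{z+a}].$$

This sums to one and has $b(0)\le1/M$. It is positive definite because $\hat b(t)$ is a positive multiple of $\|\sum_z\omega^{z\cdot t}\tau_z\|_2^2$.

Write $\tau_z=\sum_s|u_{z,s}\rangle\langle u_{z,s}|$. For $\alpha=(z,s,i)$, set $\xi_\alpha=u_{z,s}\otimes g_{z,i}$ and $\mu_\alpha=\mu_i$. Dilate the decoder to projectors $\Lambda_z$, and split $\xi_\alpha$ into $\xi'_\alpha=\Lambda_z\xi_\alpha$ and $\xi''_\alpha=\xi_\alpha-\xi'_\alpha$. Then

$$\sum_\alpha\mu_\alpha\|\xi''_\alpha\|^2=q^nP_{\rm err},\qquad\sum_\alpha|\xi_\alpha\rangle\langle\xi_\alpha|\le M\mathbb 1,\qquad\sum_\alpha|\xi'_\alpha\rangle\langle\xi'_\alpha|\le\mathbb 1.$$

If $\alpha$ and $\beta$ belong to different values of $z$, then

$$\langle\xi_\alpha|\xi_\beta\rangle=\langle\xi_\alpha|\xi''_\beta\rangle+\langle\xi''_\alpha|\xi'_\beta\rangle.$$

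Take squared moduli, multiply by $\min(\mu_\alpha,\mu_\beta)$, and sum over such pairs. Using (6) on the left and the three relations above on the right gives

$$Mq^n\sum_{a\ne0}b(a)N(a)\le2(M+1)\,q^nP_{\rm err}.$$

This again implies (11).

### 3.2 The linear programming bound

It remains to pass from $N$ to $d$. For a letter $a$, draw $(i,j)$ with probability proportional to its term in $\lambda_a$. Let $\ell_a=\log(\mu_i/\mu_j)$, with mean $\gamma(a)$. Since $\hat\rho_{-a}=\hat\rho_a^*$, we have $\gamma(-a)=-\gamma(a)$.

For a word $a$, definition (2) gives $N(a)=2^{-d(a)}\,\mathbb E\,2^{-|\sum_l\ell_{a_l}|/2}$, where the summands are independent and bounded. Jensen's inequality yields

$$-\log N(a)\le d(a)+\tfrac12\Big|\sum_l\gamma(a_l)\Big|+O(\sqrt n).\tag{13}$$

The middle term is the difficulty in Berlekamp's theorem, and simple averaging does not remove it. We need $b$ to give appreciable weight to words whose type (empirical distribution) is nearly invariant under $a\mapsto-a$ and whose distance is not too large.

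Call a probability measure on the simplex of distributions on $A$ *positive* if every monomial in the variables $\hat\nu(t)$ has nonnegative expectation. We use the following fact.

> *The support of a positive measure contains a positive-definite distribution.*

To prove it, take each $t\in A$ in turn. If $\hat\nu(t)$ is not almost surely zero, reweight the measure by $|\hat\nu(t)|^{2j}$, normalize, and take a weak limit point as $j\to\infty$. Positivity is preserved because $\overline{\hat\nu(t)}=\hat\nu(-t)$. The support does not grow, and $|\hat\nu(t)|$ becomes constant on it.

After all these steps, every modulus $|\hat\nu(t)|$ is constant. The phases of the nonzero $\hat\nu(t)$ then have a law on a torus whose Fourier coefficients are all nonnegative. The heat kernel of the torus has positive Fourier coefficients and constant term one, so its integral against this law is at least one. As time tends to zero, the kernel tends to zero uniformly away from the identity. The identity therefore lies in the support of the law. By compactness, some $\nu$ in the support of the measure has $\hat\nu(t)\ge0$ for all $t$, as claimed.

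Now take a sequence of protocols of rate $R>0$ along which the limit superior defining the exponent is attained. We may assume that the error tends to zero. The type $\nu_a$ of a word $a$ has $\hat\nu_a(t)=\frac1n\sum_l\omega^{a_l\cdot t}$, so every monomial in these quantities is an average of characters of $A^n$. Since $b$ is positive definite, the law of $\nu_a$ under $b$ is positive.

Pass to a weakly convergent subsequence. The limit is positive, so its support contains a positive-definite $\nu^\star$. Nonnegativity of its Fourier transform implies

$$\nu^\star(a)=\nu^\star(-a),\qquad\nu^\star(0)\ge1/q.\tag{14}$$

Fix any neighbourhood of $\nu^\star$. Because $b(0)\to0$, the nonzero words with type in this neighbourhood have $b$-probability bounded away from zero.

Given $\delta>0$, choose the neighbourhood small. By (13) and (14), these words satisfy $-\log N(a)\le n(\theta+\delta)$ for large $n$. Inserting this in (11) proves (10).

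The bound meets (4) in several cases. Write $\bar d=\bar d_A$, and suppose that $\sum_ad(a)\omega^{a\cdot t}\le0$ for all $t\ne0$. This is Jelinek's condition [22] for the dual channel. Parseval's identity then gives $\theta=\bar d$. The condition always holds for $q=2$ and $q=3$, where $d$ is constant on the nonzero letters.

For $A=\mathbb Z_2^2$, positive definiteness means that $\nu(a)+\nu(a')\le\frac12$ for distinct nonzero $a,a'$. The vertices of this polytope are the uniform distributions on subspaces. Consequently, under Jelinek's condition, and for every symmetric source on $\mathbb Z_2$, $\mathbb Z_3$ or $\mathbb Z_2^2$,

$$E_{\rm pa}(0^+)=E_{\rm ch}(0^+)=E_{\rm qs}(0^+)=E_{\rm lin}(0^+)=\max_U\bar d_U.\tag{15}$$

For any unbiased bit, (4) and (10) give $E_{\rm pa}(0^+)=d(1)/2$. The conditional collision entropy satisfies

$$2^{-\widetilde H_2^\downarrow(X|C)}=\tfrac14\sum_x\|\sigma^{-1/4}\rho_x\sigma^{-1/4}\|_2^2=\tfrac12(1+\lambda_1),$$

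which proves (1). For comparison, the lower bound of [7] tends to $-\log\frac{1+\lambda_1}2$, which is strictly smaller unless $\lambda_1=1$. The upper bound of [8] is infinite at small rates when both of Eve's states have full rank.

The same exact values of $E_{\rm pa}(0^+)$ hold when security is measured by relative entropy, since that quantity lies between $-\log F^2$ and $\widetilde D_2$.

### 3.3 Prime alphabets

Let $q=p$ be prime, as in [4]. Extractors then obey a constraint that codes do not:

$$E_{\rm lin}(0^+)=\bar d\ \le\ E_{\rm pa}(0^+)\ \le\ \bar d+2\log q.\tag{16}$$

Take a nonzero word $a$ with type close to $\nu^\star$, and consider its multiples $sa$ for $s=1,\dots,q-1$. Each has a nearly symmetric type. Averaging over $s$ replaces the distance of every nonzero letter by $\frac q{q-1}\bar d$. By (14), the fraction of nonzero letters is at most slightly above $\frac{q-1}q$. So for any $\delta>0$, a small enough neighbourhood and large $n$, (13) gives

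$$\Big(\prod_sN(sa)\Big)^{1/(q-1)}\ge2^{-n(\bar d+\delta)}.\tag{17}$$

For a linear extractor, $b(sa)=b(a)$. We may then replace $N(a)$ in (11) by its average over $s$, which is at least the geometric mean in (17). Hence $E_{\rm lin}(R)\le\bar d$, and (4) gives the equality in (16).

For a general extractor, choose such a word with $b(a)>0$, and a key value with $S_\kappa(a)\ne0$. This sum is an algebraic integer in $\mathbb Z[\omega]$, and its Galois conjugates are the sums $S_\kappa(sa)$. (The corresponding symmetry of Fourier zeros is familiar from tiling problems [23].) Their product is a nonzero integer, so $\prod_sb(sa)\ge q^{-2n(q-1)}$. The inequality of arithmetic and geometric means now gives

$$\varepsilon(f)\ge\frac18\sum_sb(sa)N(sa)\ge\frac18\,q^{-2n}\,2^{-n(\bar d+\delta)}.$$

This completes the proof of (16).

A term of order $\log q$ is necessary. Let $q$ be odd, and let Eve see $X$ or $X+1$ with equal probability. Then $\lambda_a=\cos^2(\pi a/q)$. Since $\prod_{a\ne0}|2\cos(\pi a/q)|=1$, we have $\bar d<2$. Alice can instead begin by replacing $X\in\{0,\dots,q-1\}$ with its parity. Given Eve's observation, this bit is uniform unless the two candidates are $q-1$ and $0$. It therefore has $\lambda_1=1/q$, and (4) gives $E_{\rm pa}(0^+)\ge\frac12\log q$.

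Codes have no such limit. For $q\ge5$, consider the channel that erases its input with probability $\eta>0$ and otherwise adds noise uniform on $\{0,2,\dots,q-3\}$. It has the form (5). Every residue except $\pm1$ is a difference of two noise values. Thus $d(\pm1)=\log\frac1\eta$, and $d(a)\le\log q$ for all other $a$. Apply (7) with $P$ uniform on $\{0,1\}$, and apply (16) to the dual source:

$$E_{\rm ch}(0^+)\ge\frac12\log\frac1\eta,\qquad E_{\rm pa}(0^+)\le\frac2q\log\frac1\eta+3\log q.\tag{18}$$

The difference diverges as $\eta\to0$. Together with (15), this shows that $E_{\rm pa}(0^+)=E_{\rm ch}(0^+)$ for all symmetric sources on a prime alphabet if and only if $q\le3$.

## 4 Failure of duality up to capacity

Let $k=2^m\ge64$ and $A=\mathbb Z_2^k$. Let $H$ be the $m\times k$ matrix whose columns are all vectors of $\mathbb Z_2^m$, in a uniformly random order drawn afresh for each symbol. Consider the two observations

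$$\mathsf S(x)=(H,\ Hx),\qquad\mathsf C(x)=(H,\ x+\operatorname{row}H).$$

If Eve learns a random matrix and its product with $X$, then the noise in (5) is uniform on the row space, and Bob learns the matrix. So $\mathsf S$ and $\mathsf C$ are dual to each other. All conditional Rényi entropies of either source coincide, which places the critical rate at capacity.

Both examples use the unit vectors $e_1,\dots,e_k$, which every $H$ maps bijectively onto $\mathbb Z_2^m$.

### 4.1 Extractors beat codes

Give $\mathsf S$ to Eve and $\mathsf C$ to Bob. The capacity is $k-m$, and we show that

$$E_{\rm pa}(R)=\infty\quad\text{and}\quad E_{\rm ch}(R)<\infty\qquad\text{for }\ 0.812\,k+2<R\le k-m.\tag{19}$$

Fix one ordering $H_0$. Every $x$ is uniquely $c+e_i$ with $c\in\ker H_0$, and the extractor outputs $c$. Given $c$ and $H$, the value $Hx=Hc+He_i$ is uniform. The $k-m$ key bits are therefore perfectly secret.

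For Bob, two distinct letters can be confused exactly when their Hamming distance $w$ is $k/2$. We bound zero-error codes by Haemers's rank method [24], using a polynomial known from work on the orthogonality graph [25]. Define an integer matrix by

$$J_{zz'}=\binom{w/2-1}{k/4-1}$$

when $z$ and $z'$ have the same first bit and the same parity, and by $J_{zz'}=0$ otherwise. Its diagonal entries are $\pm1$. By Lucas's theorem, an off-diagonal entry can be odd only if $k/4$ divides $w/2$. Since the first bits agree, this forces $w=k/2$.

In each of the four blocks of $J$, the columns are multilinear polynomials in $z$ of degree less than $k/4$. The rank of $J$ over $\mathbb Q$, and hence over $\mathbb Z_2$, is therefore at most

$$4\sum_{i<k/4}\binom ki\le2^{0.812k+2}.\tag{20}$$

On a zero-error code, $J^{\otimes n}$ restricts to the identity modulo two. So any code of larger rate contains two messages that can be confused. Their output distributions overlap by at least $(k!)^{-n}$, and the average error is at least $(k!)^{-n}/M$. Since $M\le2q^n$ unless the error exceeds $\frac12$, the exponent is finite. This proves (19).

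The same source gives a zero-rate separation with an exactly computable exponent. Let Eve learn all of $X$ with probability $\eta\in(0,1)$, and $\mathsf S(X)$ otherwise. Put $\kappa_a=\Pr[a\in\operatorname{row}H]$. Then

$$d(a)=-\log\big(\kappa_a+(1-\kappa_a)\eta\big)\le(1-\kappa_a)\log\tfrac1\eta,$$

and the inequality is strict when $a$ has weight $k/2$. The function $\kappa$ has a nonnegative Fourier transform and average $2^{m-k}$. Hence $\sum_a\nu(a)\kappa_a\ge2^{m-k}$ for positive-definite $\nu$, and $\theta\le(1-2^{m-k})\log\frac1\eta$.

After the map $x\mapsto c$, every nonzero frequency has $\lambda=\eta$, so (4) attains this bound. We obtain

$$E_{\rm pa}(0^+)=(1-2^{m-k})\log\tfrac1\eta\ >\ E_{\rm ch}(0^+).\tag{21}$$

To see that the inequality is strict, suppose a distribution $P$ in (7) attained this value. Its support would contain no pair at distance $k/2$, and it would satisfy $\sum_zP(z)^2=2^{m-k}$. The support would then be a zero-error code for $\mathsf C$ with at least $2^{k-m}$ words, contradicting (20).

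### 4.2 Codes beat extractors

Now give $\mathsf C$ to Eve and $\mathsf S$ to Bob. The capacity is $m$, and

$$E_{\rm ch}(R)=\infty\quad\text{and}\quad E_{\rm pa}(R)<\infty\qquad\text{for }\ 3<R\le m.\tag{22}$$

The first claim holds because $\{e_1,\dots,e_k\}$ is a zero-error code. The second follows from a divisibility argument.

Eve knows $a\cdot X$ whenever $a\in\ker H$. By character orthogonality, the number of words of weight $w$ in $\ker H$ is the coefficient of $y^w$ in

$$\tfrac1k\big[(1+y)^k+(k-1)(1-y^2)^{k/2}\big].$$

This is positive for odd $w$ and for $w\in\{0,k\}$. It is also positive for even $w$ with $4\le w\le k-4$, because

$$\binom kw\ge\binom{k/2}{w/2}^2>(k-1)\binom{k/2}{w/2}.$$

Thus every $a$ whose weight is neither $2$ nor $k-2$ lies in $\ker H$ with positive probability.

Define an integer function $v$ on $A$ as follows. It equals $1$ on words of weight two, $4(k-2)-\binom k2$ at zero, and $0$ elsewhere. Its sum is $4(k-2)$. A frequency of weight two has odd inner product with exactly $2(k-2)$ words of weight two, so $\hat v$ vanishes at weight two. Since $v$ is supported on words of even weight, $\hat v$ also vanishes at weight $k-2$. It follows that Eve can compute

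$$O=\sum_{a\in\ker H}\frac{\hat v(a)\,(-1)^{a\cdot X}}{q\,\Pr[a\in\ker H]},\qquad\text{with}\quad\mathbb E[O\,|\,X=x]=v(x).$$

The greatest common divisor of $q^n$ and $(4(k-2))^n$ is $8^n$. If $R>3$, then $M$ cannot divide both. Choose $h$ from the two functions $1$ and $v^{\otimes n}$ so that $M$ does not divide $\sum_xh(x)$. Multiply the corresponding observable, $1$ or $O^{\otimes n}$, by the indicator of $K=1$. Its real and ideal expectations differ by

$$q^{-n}\Big|\sum_{x\in D_1}h(x)-\frac1M\sum_xh(x)\Big|\ge\frac1{Mq^n}.$$

The observable is bounded by $L^n$, where $L=\max(1,\|O\|_\infty)$. Hence $\sqrt{\varepsilon(f)}\ge1/(2Mq^nL^n)$. Again $M\le2q^n$ unless $\varepsilon(f)\ge\frac12$, so the exponent is finite. This proves (22).

In particular, this source yields at most three perfectly secret bits per symbol, while its dual channel has zero-error capacity $m$.

## 5 Discussion

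The reliability functions of a symmetric source and its dual channel agree above the critical rate, but in general neither bounds the other. Equation (11) describes what they share: both errors are bounded below in terms of a positive-definite distribution on the same group. On the smallest alphabets this suffices to fix the zero-rate exponent. Beyond them, each problem has constraints of its own. Codes obey rank bounds such as (20), while extractors obey the integrality constraints behind (16) and (22).

We have not found $E_{\rm pa}(0^+)$ for every symmetric source. The first open case is $q=5$ without Jelinek's condition, where we do not know whether nonlinear extractors beat linear ones at all. The bound for quantum compression assumes balanced messages, and it would be useful to remove that assumption. It also remains open whether the two reliability functions of a symmetric bit agree at all positive rates below the critical one.
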